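\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\NI}{\noindent}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\eps}{\epsilon}
\newcommand{\bg}{{\bf g}}

\begin{document}
\centerline{\bf Minimax Rates and Exact Recovery for the Linear Multiplier of}
\centerline{\bf Processes Driven by a Non-Gaussian Hermite Process}
\vsp
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\NI{\bf Abstract:} Let $dX_t=\theta(t)X_t\,dt+\eps\,dZ_t$, $0\le t\le 1$, where $Z$ is a Hermite process of order $q\ge2$ and self-similarity parameter $H\in(\frac12,1)$. For a multiplier $\theta$ of smoothness $\beta$, kernel estimators based on the whole path are known to have mean square error $O(\eps^{2\beta/(\beta+1-H)})$. We show that this rate is not optimal: the path determines $\theta$ without error, for every $\eps>0$. We also find the minimax risk when $X$ is observed at only $n$ points, with measurement errors of variance $n\nu^2\ge0$. Provided $\log n\le c\,\eps^{-2/q}$, it is of the exact order
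$$n^{-2\beta}+\nu^{\frac{4\beta}{2\beta+3}}+(\eps^2n^{1-2H})^{\frac{2\beta}{2\beta+1}}+(\eps^2\nu^{2H-1})^{\frac{4\beta}{(2H+1)(2\beta+1)}}.$$
The rate is attained by removing the long memory of the noise with a cubic function of the data. Without measurement errors, an undersmoothed version of the estimator is asymptotically normal.
\vsp
\NI{\bf Keywords:} Hermite process, Linear multiplier, Minimax rate, Measurement error, Exact recovery.
\vsp
\NI{\bf Mathematics Subject Classification 2020:} Primary 62G05, 62C20, Secondary 60G18.

\section{Introduction}
The estimation of a time dependent trend from a process perturbed by small noise is a classical problem. Kernel methods for diffusions are developed in Kutoyants (1994). They were applied to the linear multiplier of an equation driven by a fractional Brownian motion by Mishra and Prakasa Rao (2011), and to general Gaussian noise by Prakasa Rao (2024).

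For Hermite noise, Prakasa Rao (2026, Theorem 4.2) considered a kernel estimator of $\theta(t)x_t$, where $x$ is the noiseless solution. With a continuous record, a smooth multiplier and a kernel of order $\beta$, the bound obtained there for the mean square error is of the order
\begin{equation}\label{old}
\eps^{2\beta/(\beta+1-H)}.
\end{equation}
That paper also states a faster polynomial rate for a second estimator, built from an auxiliary process. The rate (\ref{old}) is the minimax rate for regression with fractional Gaussian noise (cf.\ Wang (1996)). It reflects only the covariance of the noise, which is the same for all orders $q$.

The purpose of this paper is to find the best possible accuracy when $q\ge2$. For a continuous record the minimax risk is zero (Theorem 6.1). The accuracy is therefore limited only by the way in which the path is recorded. Our main results, Theorems 4.1 and 4.2, determine the minimax rate jointly in the noise level, the number of observations and the size of the measurement errors. Theorem 4.3 gives a normal limit law, although the noise is not Gaussian.

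The closest earlier work concerns the case $q=2$. Tudor and Viens (2009) found that the centered and normalized quadratic variation of the Rosenblatt process converges to the value of the process itself, and they studied the difference of the two. \v{C}oupek, K\v{r}\'{\i}\v{z} and Maslowski (2025) showed that a drift parameter of a Rosenblatt driven equation can be estimated consistently on a bounded interval, so that different drifts give singular laws. The idea that the fine structure of the path reveals the noise comes from these papers, and for $q=2$ our Theorem 6.1 is a nonparametric form of the latter result. For $q\ge3$ the quadratic variation still has a Rosenblatt limit (Chronopoulou, Tudor and Viens (2011)), so it does not reproduce the noise. We use instead a cubic form, which works for every $q\ge2$ and leaves a remainder with short memory. For general $q$, \v{C}oupek and K\v{r}\'{\i}\v{z} (2025) estimate $H$, $q$ and the noise intensity. We take these as known.

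Several tools are borrowed. Measurement errors are treated by pre-averaging (Jacod et al.\ (2009)), at the scale that Gloter and Hoffmann (2007) identified for a noisy fractional Brownian motion. Local polynomials and two-point lower bounds are described in Tsybakov (2009). We represent a score by Gaussian integration by parts, as in Gobet (2001). This needs negative moments of a gradient. Such moments were obtained by Loosveldt et al.\ (2025) for $q=2$ and by Moldavskaya (2026) for all $q$. We need a localized version that is uniform in the number of increments, and we prove it directly.

\section{Hermite Processes}
We recall the definition (cf.\ Tudor (2013), Maejima and Tudor (2007)) and then prove two properties needed later. Throughout, $q\ge2$, $H\in(\frac12,1)$ and $\alpha=2(1-H)/q$, so that $q\alpha<1$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

Let $W$ be an isonormal Gaussian process over $L^2(\mathbb R)$, with multiple integrals $I_\ell$. Let ${\cal F}_x$ be the $\sigma$-field generated by its restriction to $(-\infty,x]$. Put $e_s(x)=c_\alpha(s-x)_+^{-(1+\alpha)/2}$, where $c_\alpha>0$ is such that $\int e_se_t\,dx=|s-t|^{-\alpha}$. For bounded $g$ with compact support, the Wiener integral with respect to the Hermite process is
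$$Z(g)=\kappa\,I_q\Big(\int g(s)\,e_s^{\otimes q}\,ds\Big),\qquad \kappa=\sqrt{H(2H-1)/q!},$$
and $Z_t=Z(1_{[0,t]})$. The process $Z$ is $H$-self-similar, has stationary increments and has a continuous version. If $g$ vanishes outside an interval of length $\Delta$, the isometry and hypercontractivity give
\begin{equation}\label{hyp}
\|Z(g)\|_p\le (p-1)^{q/2}\,\Delta^H\sup|g|,\qquad p\ge2.
\end{equation}

We use the diagram formula (Major (2014, Chapter 5)). It states that $\prod_{i=1}^pI_q(F_i)=\sum_\gamma I_{pq-2|\gamma|}(F_\gamma)$. Here $\gamma$ runs over all sets of disjoint pairs of variables, the two variables of a pair belonging to different kernels. The kernel $F_\gamma$ is obtained from $F_1\otimes\dots\otimes F_p$ by identifying paired variables and integrating them out.

Let $F_i=\int g_i(s)e_s^{\otimes q}ds$, with $g_i$ bounded and vanishing outside $[0,1]$. Suppose that $\gamma$ has $a_{ii'}$ pairs between $F_i$ and $F_{i'}$ and leaves $q_i$ variables of $F_i$ unpaired. Then
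\begin{equation}\label{diag}
F_\gamma=\int_{[0,1]^p}\Big[\prod_ig_i(s_i)\prod_{i<i'}|s_i-s_{i'}|^{-\alpha a_{ii'}}\Big]\,e_{s_1}^{\otimes q_1}\otimes\dots\otimes e_{s_p}^{\otimes q_p}\,ds.
\end{equation}
Fubini's theorem applies because $e_s\ge0$ and the same expression with $|g_i|$ in place of $g_i$ is a contraction of square integrable kernels. The bracket is integrable. Indeed, the product of the singular factors containing $s_1$ is at most $\sum_{i>1}|s_1-s_i|^{-q\alpha}$, which has a bounded integral in $s_1$, and we may continue with $s_2,s_3,\dots$.

It follows that a polynomial $\xi$ in finitely many such integrals $Z(g_i)$ is a finite sum
\begin{equation}\label{rep}
\xi=E\xi+\sum_{\ell\ge1}I_\ell\Big(\int_{[0,1]^\ell}e_{u_1}\otimes\dots\otimes e_{u_\ell}\,\lambda_\ell(du)\Big)
\end{equation}
with finite signed measures $\lambda_\ell$. We call $\lambda_\ell([0,1]^\ell)$ the {\it mass of order} $\ell$, and $E\xi$ the mass of order zero. The diagram (\ref{diag}) contributes the integral of its bracket to the mass of order $pq-2|\gamma|$. Let $\xi_j$ be obtained from $\xi$ by replacing each $g_i$ by $g_i(\cdot-j)$. The sequence $(\xi_j)$ is stationary and ergodic, and $\xi_j$ is ${\cal F}_{j+1}$-measurable.
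\vsp
\NI{\bf Theorem 2.1:} For $j\ge2$, both $\|E[\xi_j|{\cal F}_1]-E\xi\|_2$ and $|{\rm Cov}(\xi_0,\xi_j)|$ are at most $Cj^{-\alpha/2}$. If all the masses vanish, both are at most $Cj^{-1-\alpha/2}$. The constant depends only on $q$, $H$ and on bounds for the $g_i$ and for the degree, the number of terms and the coefficients of the polynomial.
\vsp
\NI{\bf Proof:} Conditioning on ${\cal F}_1$ replaces each $e_{j+u}$ in the representation (\ref{rep}) of $\xi_j$ by $\bar e_{j+u}=e_{j+u}1_{(-\infty,1]}$. For $s\ge2$, direct integration shows that the $L^2(\mathbb R)$ norms of $\bar e_s$ and $\partial_s\bar e_s$ are constant multiples of $(s-1)^{-\alpha/2}$ and $(s-1)^{-1-\alpha/2}$. Hence $\bar e_{j+u_1}\otimes\dots\otimes\bar e_{j+u_\ell}$ has norm at most $Cj^{-\alpha/2}$, and its distance from $\bar e_j^{\otimes\ell}$ is at most $Cj^{-1-\alpha/2}$. When $\lambda_\ell$ has total mass zero, subtracting $\bar e_j^{\otimes\ell}$ does not change the integral. This proves the bounds for the conditional expectation. The covariance bounds follow from the Cauchy--Schwarz inequality. \hfill$\Box$
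\vsp
The next result provides independent Gaussian coordinates, each of which moves the noise on one interval only.
\vsp
\NI{\bf Theorem 2.2:} Let $\Delta>0$, $J\ge1$ and $B_j=[j\Delta,(j+1)\Delta)$ for $0\le j<J$. The process $Z$ can be constructed from an isonormal process $W'$ and standard Gaussian vectors $G_0,\dots,G_{J-1}$ in $\mathbb R^{9q}$, all independent, so that the following holds. If $g$ is bounded and vanishes outside $B_j$, then $Z(g)$ is a polynomial in $G_j$ with $W'$-measurable coefficients, and its derivatives with respect to $G_j$ satisfy
\begin{equation}\label{grad}
\|\nabla_jZ(g)\|_8+\|\nabla_j^2Z(g)\|_8\le C\Delta^H\sup|g|.
\end{equation}
If in addition $g\ge e^{-2}$ on $B_j$, then
\begin{equation}\label{neg}
E|\nabla_jZ(g)|^{-8}\le C\Delta^{-8H}.
\end{equation}
The constants depend only on $q$ and $H$.
\vsp
\NI{\bf Proof:} By self-similarity we may take $\Delta=1$. Let $\chi_1,\dots,\chi_{9q}$ be smooth, nonnegative, nonzero functions with disjoint supports in $(0,1)$. For $a=(j,l)$ put $\chi_a=\chi_l(\cdot-j)$ and
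$$\psi_a(x)=c'\int(x-u)_+^{-(1-\alpha)/2}\chi_a'(u)\,du.$$
Here $c'$ is chosen so that the beta integral $c'\int e_s(x)(x-u)_+^{-(1-\alpha)/2}dx$ equals one for all $u<s$. Then
\begin{equation}\label{inv}
\int\psi_a(x)e_s(x)\,dx=\chi_a(s).
\end{equation}
The function $\psi_a$ vanishes for $x<j$. Since $\int\chi_a'=0$, it satisfies $|\psi_a(x)|\le C(1+|x-j|)^{-(3-\alpha)/2}$. Thus $\sum_a|\psi_a(x)|\le C$ and $\int|\psi_a|\le C$. By the Cauchy--Schwarz inequality, the operator $\Psi z=\sum_az_a\psi_a$ from $\mathbb R^{9qJ}$ to $L^2(\mathbb R)$ is bounded uniformly in $J$. Multiplying the $\chi_l$ by a small constant, we may assume that its norm is at most one.

Let $S=(I-\Psi\Psi^*)^{1/2}$. Then $W(\phi)=W'(S\phi)+\sum_a\langle\phi,\psi_a\rangle G_a$ is isonormal, and we construct $Z$ from it. Write $I'_\ell$ for the multiple integrals of $W'$ and use colons for Wick products. For symmetric $F\in L^2(\mathbb R^q)$,
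$$I_q(F)=\sum_{r=0}^q\binom qr\sum_{a_1,\dots,a_r}:\!G_{a_1}\cdots G_{a_r}\!:\,I'_{q-r}\big(S^{\otimes(q-r)}\langle F,\psi_{a_1}\otimes\dots\otimes\psi_{a_r}\rangle\big),$$
the inner product being taken in $r$ variables. For $F=\phi^{\otimes q}$ this is the binomial formula for Wick powers, and it extends by linearity and continuity.

Take $F=\int g(s)e_s^{\otimes q}ds$. By (\ref{inv}) the inner product equals $\int g\chi_{a_1}\cdots\chi_{a_r}e_s^{\otimes(q-r)}ds$. For $r\ge1$ it vanishes unless $a_1=\dots=a_r=(j,l)$ for some $l$. Hence, with $H_r$ the Hermite polynomials, $Z(g)$ is the sum of a $W'$-measurable term and
$$\kappa\sum_{l=1}^{9q}\sum_{r=1}^q\binom qrH_r(G_{jl})\,I'_{q-r}\Big(S^{\otimes(q-r)}\int g(s)\chi_{jl}(s)^re_s^{\otimes(q-r)}ds\Big).$$
Since $S$ is a contraction, hypercontractivity gives (\ref{grad}).

Now let $g\ge e^{-2}$ on $B_j$. Given $W'$, the $l$-th coordinate of $\nabla_jZ(g)$ is a polynomial of degree $q-1$ in $G_{jl}$ alone. Its leading coefficient $\kappa q\int g\chi_{jl}^q$ is nonrandom and bounded below. If this polynomial has modulus at most $y$, then $G_{jl}$ lies within $Cy^{1/(q-1)}$ of one of its complex roots. By conditional independence of the coordinates, $P(|\nabla_jZ(g)|\le y)\le Cy^{9q/(q-1)}$. This gives (\ref{neg}). \hfill$\Box$

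\section{Preliminaries}
We consider the equation
\begin{equation}\label{sde}
dX_t=\theta(t)X_t\,dt+\eps\,dZ_t,\qquad X_0=x_0,\quad 0\le t\le1.
\end{equation}
Any other time horizon reduces to this one by self-similarity. With ${\cal E}_t=\exp\int_0^t\theta(s)ds$, the solution and its noiseless counterpart are
\begin{equation}\label{sol}
X_t={\cal E}_t\big(x_0+\eps Z(1_{[0,t]}/{\cal E})\big),\qquad x_t=x_0{\cal E}_t.
\end{equation}
Let $\beta,L>0$ and let $k$ be the largest integer strictly less than $\beta$. The class $\Theta_\beta(L)$ consists of the functions with $|\theta^{(m)}|\le L$ for $0\le m\le k$ and $|\theta^{(k)}(t)-\theta^{(k)}(s)|\le L|t-s|^{\beta-k}$. Until the end of Section 5 we assume the following conditions.
\vsp
\NI$(A_1)$ $\theta\in\Theta_\beta(L)$, $x_0>0$ and $0<\eps\le1$.

\NI$(A_2)$ The observations are $Y_i=X_{i/n}+\tau\eta_i$, $0\le i\le n$. The $\eta_i$ are independent standard normal variables, independent of $W$, and $\nu=\tau/\sqrt n\in[0,1]$.
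\vsp
The case $\tau=0$ is included. We write $P_\theta$ for the law of $Y=(Y_0,\dots,Y_n)$ and put $\mu=x_0e^{-L}/4$. Positive constants $C,c$ depend only on $q,H,\beta,L,x_0$ and on the order of the moment under consideration. They never depend on $\eps,n,\tau,t$ or $\theta$.
\vsp
\NI{\bf Lemma 3.1:} Let $p\ge2$.

(a) We have $\|X_t-x_t\|_p\le C\eps$, $\|X_t-X_s\|_p\le C|t-s|^H$ and $P(X_t<2\mu)\le C\exp(-c\eps^{-2/q})$.

(b) Let $\lambda$ be a signed measure on $[0,1]$, of total variation at most $C$, with $\int u^m\lambda(du)=0$ for $1\le m\le k$. Let $V$ be either $X$ or $\theta X$. Then, for $0\le s<s+\Delta\le1$,
$$\Big\|\int (V_{s+u\Delta}-V_s)\,\lambda(du)\Big\|_p\le C(\Delta^\beta+\eps\Delta^H).$$

\NI{\bf Proof of (a):} Put $R=X-x$. By (\ref{hyp}) and (\ref{sol}), $\|R_t\|_p\le e^Lp^{q/2}\eps$. Since $R_t-R_s=\int_s^t\theta R\,du+\eps(Z_t-Z_s)$, we also have $\|R_t-R_s\|_p\le C\eps|t-s|^H$. The first two bounds follow. As $x_t\ge4\mu$, the third follows from Markov's inequality with $p$ a small multiple of $\eps^{-2/q}$.
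\vsp
\NI{\bf Proof of (b):} Since $x'=\theta x$, both $x$ and $\theta x$ belong to $\Theta_\beta(C)$. By Taylor's formula they contribute at most $C\Delta^\beta$. The increments of $R$ and $\theta R$ over a length at most $\Delta$ have norm at most $C\eps(\Delta^H+\Delta^{\min(\beta,1)})\le C(\Delta^\beta+\eps\Delta^H)$. \hfill$\Box$
\vsp
We now construct the cubic correction. For an integer $b$, a {\it $b$-filter} is a function that is constant on each interval $[l/b,(l+1)/b)$, vanishes outside $[1/b,1-1/b)$, and has jumps of size at most $C/b$. In particular it is bounded by $C$. Put $\bar m=\lfloor3q/2\rfloor$.
\vsp
\NI{\bf Lemma 3.2:} There is an integer $b_0$ with the following property. For every $b\ge b_0$ there are $b$-filters $\bg=(g_{ir})$, $1\le i\le3$, $0\le r\le\bar m$, and a cubic form
$$Q(z)=\sum_{r=0}^{\bar m}w_r\,z_{1r}z_{2r}z_{3r},\qquad |w_r|\le C,$$
such that:

(i) $\int g_{ir}(u)u^m\,du=0$ for $0\le m\le k$;

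(ii) for each $r$, the closed supports of $g_{1r},g_{2r},g_{3r}$ are disjoint;

(iii) if $|f|\le C$, $f$ vanishes outside $[0,1]$ and $\int f=1$, then all the masses of $\zeta=Z(f)-Q(Z(\bg))$ vanish.

\NI Consequently, uniformly in $b$,
\begin{equation}\label{short}
E\zeta=0,\qquad\sum_{j\ge0}|{\rm Cov}(\zeta_0,\zeta_j)|\le C,\qquad\sum_{j\ge0}\|E[\zeta_j|{\cal F}_1]\|_2\le C.
\end{equation}

\NI{\bf Proof:} By (\ref{diag}), the masses of a product $Z(g_1)Z(g_2)Z(g_3)$ have orders $3q-2m$, where $m\in\{0,\dots,\bar m\}$ is the number of pairs. Denote them by $\kappa^3c_m$. The order $q$ corresponds to $m=q$. Counting the diagrams gives $c_q=\int g_1(s_1)g_2(s_2)g_3(s_3)K(s)\,ds$, where
$$K(s)=\sum_{a_{12}+a_{13}+a_{23}=q}\frac{(q!)^3}{(a_{12}!\,a_{13}!\,a_{23}!)^2}\prod_{i<i'}|s_i-s_{i'}|^{-\alpha a_{ii'}}.$$

We first arrange that $c_q\ne0$. Let $K^*=(\partial_1\partial_2\partial_3)^{k+1}K$, and evaluate it at $(0,y,1)$ as $y\downarrow0$. The term with $a_{12}=q$ does not depend on $s_3$ and disappears. The terms with $a_{12}\le q-2$ are $O(y^{-(q-2)\alpha-2k-2})$. In the two terms with $a_{12}=q-1$, the leading part arises when all derivatives in $s_1$ and $s_2$ fall on $|s_1-s_2|^{-(q-1)\alpha}$. With $(a)_m=a(a+1)\cdots(a+m-1)$, we obtain
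$$y^{(q-1)\alpha+2k+2}K^*(0,y,1)\longrightarrow2q^2q!\,((q-1)\alpha)_{2k+2}\,(\alpha)_{k+1}.$$
The limit is positive because $q\ge2$. Since $K$ is homogeneous and translation invariant, $K^*>0$ on a product of three disjoint compact intervals $T_1,T_2,T_3\subset(0,2^{-\bar m})$ with nonempty interiors. Choose smooth, nonnegative, nonzero $\phi_i$ supported in the interior of $T_i$. Integration by parts shows that $c_q\ne0$ for the triple $(\phi_i^{(k+1)})$.

Now let
$$g_i(u)=b^{k+1}\sum_{l=0}^{k+1}(-1)^{k+1-l}\binom{k+1}{l}\phi_i\Big(\frac{\lfloor bu\rfloor+l}{b}\Big).$$
This is a difference of order $k+1$ of a compactly supported function, so its moments of order at most $k$ vanish. Its jumps are $O(1/b)$, and it tends uniformly to $\phi_i^{(k+1)}$ as $b\to\infty$. Hence, for $b\ge b_0$, it is a $b$-filter supported in $T_i$, and $|c_q|\ge c$ for the triple $(g_i)$. The $b$-filters $g_{ir}(u)=g_i(2^{-r}u)$ satisfy (i) and (ii).

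By a change of variables, the mass of order $3q-2m$ of $\prod_iZ(g_{ir})$ is $\kappa^3c_my_m^r$, where $y_m=2^{3-m\alpha}$. The numbers $y_m$ are distinct. Define the $w_r$ by the polynomial identity
$$\sum_{r=0}^{\bar m}w_ry^r=\frac1{\kappa^2c_q}\prod_{0\le m\le\bar m,\ m\ne q}\frac{y-y_m}{y_q-y_m}.$$
Then $Q(Z(\bg))$ has mass $\kappa$ in order $q$ and mass zero in every other order, exactly as $Z(f)$ does. This proves (iii), and (\ref{short}) follows from Theorem 2.1. \hfill$\Box$
\vsp
The last lemma takes the place of the Girsanov theorem in the lower bound. We write ${\rm TV}$ for the total variation distance.
\vsp
\NI{\bf Lemma 3.3:} Let $\vartheta$ be continuous on $[0,2]$ with $|\vartheta|\le1$. Let $1\le b\le n$ be an integer, with $b=1$ if $\tau=0$. Put $\Delta=b/n$ and $J=\lceil1/\Delta\rceil$, and let $B_j$ be as in Theorem 2.2. Write $A_j=\int_{B_j}|\vartheta|$ and $A_j'=|\int_{B_j}\vartheta|$. Then
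\begin{equation}\label{tv}
{\rm TV}(P_0,P_\vartheta)^2\le C\sum_{j<J}\Big[\frac{(A_j')^2}{\eps^2\Delta^{2H}}+A_j^2+\frac{bA_j^2}{\tau^2}\Big],
\end{equation}
and the last term is to be omitted when $b=1$.
\vsp
\NI{\bf Proof:} Construct $Z$ as in Theorem 2.2 and take $\theta=u\vartheta$, $0\le u\le1$. Write (\ref{sol}) as $X_s={\cal E}_sM_s$ for $s\le J\Delta\le2$, and note that $e^{-2}\le{\cal E}_s\le e^2$. By (\ref{hyp}), $X_s$ is continuously differentiable in $u$ as an element of $L^2(\Omega)$. Differentiating (\ref{sol}) and interchanging the integrals gives
$$\partial_uX_s={\cal E}_s\int_0^s\vartheta(r)M_r\,dr.$$
We shall reproduce this derivative, at the end points of the blocks, by moving the vectors $G_j$. Put
$$a_j=\int_{B_j}\vartheta M\,dr,\qquad F_j=\eps Z(1_{B_j}/{\cal E}),\qquad V_j=\frac{a_j\nabla_jF_j}{|\nabla_jF_j|^2},\qquad\delta_j=G_j\cdot V_j-{\rm div}_jV_j.$$
These variables depend only on $W',G_0,\dots,G_j$.

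We have $a_j=M_{j\Delta}\int_{B_j}\vartheta+\eps Z(\tilde g_j)$, where $\tilde g_j(r)=1_{B_j}(r){\cal E}_r^{-1}\int_r^{(j+1)\Delta}\vartheta$ is bounded by $CA_j$. The variable $M_{j\Delta}$ does not depend on $G_j$. Hence (\ref{hyp}) and (\ref{grad}) give
$$\|a_j\|_8+\|\nabla_ja_j\|_8\le C(A_j'+\eps\Delta^HA_j)\le CA_j.$$
Moreover,
\begin{equation}\label{dom}
|\delta_j|\le\frac{|G_j||a_j|+|\nabla_ja_j|}{|\nabla_jF_j|}+C\frac{|a_j||\nabla_j^2F_j|}{|\nabla_jF_j|^2}.
\end{equation}
By (\ref{grad}), (\ref{neg}) and H\"older's inequality, the right side has $L^2$ norm at most $C(A_j'\eps^{-1}\Delta^{-H}+A_j)$.

Let $\phi$ be a smooth function on $\mathbb R^{n+1}$, bounded together with its derivatives. Gaussian integration by parts in $G_j$ gives
$$E[V_j\cdot\nabla_j\phi(Y)]=E[\phi(Y)\delta_j],\qquad E[\delta_j\,|\,W',G_0,\dots,G_{j-1}]=0.$$
To justify this, add a positive constant to the denominator of $V_j$ and let it tend to zero. The bound (\ref{dom}) and the bound $|V_j|\le|a_j|/|\nabla_jF_j|$ remain valid and provide domination. In particular the $\delta_j$ are orthogonal.

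Let $\rho_s=\partial_uX_s-\sum_iV_i\cdot\nabla_iX_s$, and let $s$ lie in the closure of $B_j$. For $i>j$ we have $\nabla_iX_s=0$. For $i<j$ we have $\nabla_iX_s={\cal E}_s\nabla_iF_i$ and $V_i\cdot\nabla_iF_i=a_i$. Therefore
$$\rho_s={\cal E}_s\Big[\int_{j\Delta}^s\vartheta M\,dr-\eps V_j\cdot\nabla_jZ(1_{[j\Delta,s)}/{\cal E})\Big].$$
This vanishes at both end points of $B_j$, and $\|\rho_s\|_2\le CA_j$. If $b=1$, it vanishes at every observation time. If $b>1$, we integrate by parts in the $\eta_i$, on which $\rho$ does not depend. We arrive at
$$\frac d{du}E\phi(Y)=E\Big[\phi(Y)\Big(\sum_j\delta_j+\tau^{-1}\sum_i\rho_{i/n}\eta_i\Big)\Big],$$
where the second sum is absent for $b=1$. Each sum has orthogonal terms, and each block contains at most $b$ observation times. So the second moment of the expression in parentheses is bounded by the right side of (\ref{tv}). It remains to integrate over $u$ and take the supremum over $|\phi|\le1$. \hfill$\Box$

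\section{Main Results}
Define a resolution $\Delta_*$, an effective noise level $\sigma$ and two bandwidths by
$$\Delta_*=\max\big\{n^{-1},(\nu/\eps)^{\frac2{2H+1}}\big\},\qquad\sigma=\eps\Delta_*^{H-\frac12},\qquad h_0=\sigma^{\frac2{2\beta+1}},$$
\begin{equation}\label{hstar}
h_*=\max\big\{n^{-1},\ \nu^{\frac2{2\beta+3}},\ h_0\big\}.
\end{equation}
Since $\sigma=\max\{\eps n^{1/2-H},(\eps^2\nu^{2H-1})^{1/(2H+1)}\}$, we have $h_*\le1$, and $h_*^{2\beta}$ is the largest of the four terms displayed in the abstract.

For $b\ge b_0$, take $\bg$ and $Q$ from Lemma 3.2. Take also a $b$-filter $f$ and weights $|\omega_l|\le C/b$ such that
$$\int f(u)u^m\,du=\sum_{l=0}^{b-1}\omega_l(l/b)^m=1_{\{m=0\}},\qquad0\le m\le k.$$
These exist after enlarging $b_0$. Indeed, fix a smooth, nonnegative, nonzero $\phi_0$ supported in $(0,1)$, and seek each of $f(l/b)$ and $b\omega_l$ as $\phi_0(l/b)$ times a polynomial of degree at most $k$ in $l/b$. The matrices of both linear systems converge to the positive definite matrix $(\int\phi_0u^{m+m'}du)$.

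The estimator at a point $t\in[0,1]$ depends on a block size $b\ge b_0$, a number of blocks $N\ge k+1$ and a switch $\iota\in\{0,1\}$. Put $\Delta=b/n$ and $h=N\Delta$. If $h>1$, set $\hat\theta(t)=0$. Otherwise let $i_j=\min(\lfloor nt\rfloor,n-Nb)+jb$ and $t_j=i_j/n$, so that $t\in[t_0,t_0+h]\subset[0,1]$. For $0\le j<N$ define
$$D_j(g)=\sum_{l=0}^{b-1}g(l/b)(Y_{i_j+l+1}-Y_{i_j+l}),\qquad\tilde X_j=\max\Big\{\mu,\ \sum_{l=0}^{b-1}\omega_lY_{i_j+l}\Big\},$$
\begin{equation}\label{U}
U_j=\frac1\Delta\Big[D_j(f)-\frac{\iota}{\eps^2\Delta^{2H}}\,Q(D_j(\bg))\Big].
\end{equation}
Let $v(u)=(1,u,\dots,u^k)^{\top}$, $v_j=v(j/N)$ and $\hat\Gamma=N^{-1}\sum_{j<N}\tilde X_jv_jv_j^{\top}$. The estimator $\hat\theta(t)$ is the projection onto $[-2L,2L]$ of
\begin{equation}\label{est}
\check\theta(t)=v\Big(\frac{t-t_0}h\Big)^{\top}\hat\Gamma^{-1}\frac1N\sum_{j<N}v_jU_j.
\end{equation}
We choose the tuning constants as follows.
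\vsp
\NI{\it Case I:} if $\Delta_*\le h_0$, take $\iota=1$, $b=b_0\lceil n\Delta_*\rceil$ and $N=k+\lceil h_0/\Delta\rceil$.

\NI{\it Case II:} if $\Delta_*>h_0$, take $\iota=0$, $b=b_0\lceil nh_*\rceil$ and $N=k+1$.
\vsp
\NI{\bf Theorem 4.1:} Under $(A_1)$ and $(A_2)$, with this choice, for all $\theta\in\Theta_\beta(L)$ and $t\in[0,1]$,
\begin{equation}\label{up1}
E_\theta\big[|\hat\theta(t)-\theta(t)|^2\,1_{\{X_t\ge2\mu\}}\big]\le Ch_*^{2\beta}.
\end{equation}
Consequently
\begin{equation}\label{up2}
\sup_{\theta\in\Theta_\beta(L)}\ \sup_{0\le t\le1}E_\theta|\hat\theta(t)-\theta(t)|^2\le C\big(h_*^{2\beta}+\exp(-c\eps^{-2/q})\big).
\end{equation}

\NI{\bf Theorem 4.2:} Under $(A_1)$ and $(A_2)$, for every $t\in[0,1]$,
$$\inf_{\tilde\theta}\ \sup_{\theta\in\Theta_\beta(L)}E_\theta|\tilde\theta-\theta(t)|^2\ge c\,h_*^{2\beta},$$
where the infimum is over all measurable functions of $Y$.
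\vsp
Since $h_*\ge1/n$, the two theorems show that the minimax risk is of the exact order $h_*^{2\beta}$ whenever $\log n\le c\,\eps^{-2/q}$. This covers every polynomial relation between $n$ and $1/\eps$ as $\eps\to0$. The bound (\ref{up2}) also holds for $\hat\theta(t)x_0\exp\int_0^t\hat\theta(s)ds$ as an estimator of $\theta(t)x_t$, by Minkowski's inequality and the boundedness of $\hat\theta$.

To compare with (\ref{old}), let $\varphi=\eps^{1/(\beta+1-H)}$ be the bandwidth of the kernel estimator, so that (\ref{old}) equals $\varphi^{2\beta}$. From (\ref{hstar}), $h_*=o(\varphi)$ if and only if $n\varphi\to\infty$ and $\nu=o(\varphi^{\beta+3/2})$. Thus, for $\tau=0$, the continuous record kernel rate is improved as soon as the number of observations in a kernel window tends to infinity. For example, if $\beta=1$, $H=3/4$, $\tau=0$ and $n\sim\eps^{-4}$, then (\ref{old}) is $\eps^{8/5}$, while the minimax risk is of the order $\eps^{8/3}$.
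\vsp
\NI{\bf Theorem 4.3:} Fix $\theta\in\Theta_\beta(L)$ and $t\in[0,1)$. Let $\tau=0$, $\iota=1$ and $b=b_0$. Suppose that $\eps\to0$, $N\to\infty$ and $h^{\beta+1/2}=o(\eps\Delta^{H-1/2})$. Then
$$\frac{\sqrt h}{\eps\Delta^{H-1/2}}\big(\hat\theta(t)-\theta(t)\big)\longrightarrow{\cal N}\Big(0,\frac{(k+1)^2s_0^2}{x_t^2}\Big)$$
in distribution. Here $s_0^2=\sum_{j\in\mathbb Z}{\rm Cov}(\zeta_0,\zeta_j)$ is strictly positive and depends only on $q$, $H$ and the filters.

\section{Proofs of Theorems}
We first identify $h_*$ in the two cases. By definition $\sigma=h_0^{\beta+1/2}$ and $\nu\le\sigma\Delta_*$, with equality in the latter if $\Delta_*>1/n$.

In Case I we have $1/n\le h_0$ and $\nu\le h_0^{\beta+3/2}$. Also $\Delta_*^{\beta+1/2}\le\sigma$. Hence
\begin{equation}\label{c1}
h_*=h_0,\qquad\Delta_*^{\beta+1-H}\le\eps.
\end{equation}
In Case II, either $h_0<\Delta_*=1/n$ or $\nu=\sigma\Delta_*>h_0^{\beta+3/2}$. Also $\nu\le\Delta_*^{\beta+3/2}$. Hence
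\begin{equation}\label{c2}
h_*=\max\{n^{-1},\nu^{2/(2\beta+3)}\}\le\Delta_*,\qquad\eps h_*^{H-1}\le\sigma h_*^{-1/2}\le h_*^\beta.
\end{equation}

\NI{\bf Proof of Theorem 4.1:} In both cases $h_*\le h\le Ch_*$. If $h>1$ the assertion is trivial, so let $h\le1$. We write $O_2(y)$ for a random variable whose product with $1_{\{X_t\ge2\mu\}}$ has $L^2$ norm at most $Cy$.

The matrices $\Gamma_N=N^{-1}\sum v_jv_j^{\top}$, $N\ge k+1$, are positive definite and converge to the Hilbert matrix $\Gamma=\int_0^1vv^{\top}du$. Since $\hat\Gamma\ge\mu\Gamma_N$, the norm of $\hat\Gamma^{-1}$ is bounded by a nonrandom constant.

On the event $\{X_t\ge2\mu\}$ we have $(\mu-X_{t_j})_+\le\mu^{1-p}|X_t-X_{t_j}|^p$ for every $p\ge1$. Taking $pH\ge\beta$, we see from Lemma 3.1(a) that this is $O_2(h^\beta)$. Lemma 3.1(b) and the identity $\tau/\sqrt b=\nu\Delta^{-1/2}$ now give
\begin{equation}\label{Xt}
\tilde X_j=X_{t_j}+O_2(h^\beta+\eps\Delta^H+\nu\Delta^{-1/2}).
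\end{equation}
By Taylor's formula there is a vector $\pi$ with $|\pi|\le C$ and $|\theta(t_0+hu)-v(u)^{\top}\pi|\le Ch^\beta$ for $0\le u\le1$. We have $\pi=\hat\Gamma^{-1}N^{-1}\sum v_j\tilde X_jv_j^{\top}\pi$. Subtracting this from (\ref{est}) and writing $\bar v=v((t-t_0)/h)$, we get
\begin{equation}\label{lp}
\check\theta(t)-\theta(t)=\bar v^{\top}\hat\Gamma^{-1}\frac1N\sum_jv_j\big(U_j-\theta(t_j)X_{t_j}\big)+O_2(h^\beta+\eps\Delta^H+\nu\Delta^{-1/2}).
\end{equation}

For a $b$-filter $g$, the equation (\ref{sde}) and summation by parts give
\begin{equation}\label{D}
D_j(g)=\Delta\int_0^1g(u)(\theta X)_{t_j+u\Delta}\,du+\eps\Delta^H\big[z_j(g)+\bar\eta_j(g)\big],
\end{equation}
where
$$z_j(g)=\Delta^{-H}Z\Big(g\Big(\frac{\cdot-t_j}\Delta\Big)\Big),\qquad\bar\eta_j(g)=\frac\tau{\eps\Delta^H}\sum_{l=1}^{b-1}\Big[g\Big(\frac{l-1}b\Big)-g\Big(\frac lb\Big)\Big]\eta_{i_j+l}.$$
The variables $z_j(g)$ have the same joint law as the $Z(g(\cdot-j))$. The variable $\bar\eta_j(g)$ is centered normal, with standard deviation at most $C\nu\eps^{-1}\Delta^{-H-1/2}$.

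In Case II, (\ref{D}) and Lemma 3.1(b) show that $U_j-\theta(t_j)X_{t_j}=O_2(\Delta^\beta+\eps\Delta^{H-1}+\nu\Delta^{-3/2})$. Here $h_*\le\Delta\le Ch_*$, so (\ref{c2}) and (\ref{lp}) yield (\ref{up1}).

In Case I, $\Delta_*\le\Delta\le2b_0\Delta_*$. By (\ref{c1}),
\begin{equation}\label{cond}
\iota=1,\qquad\nu\le\eps\Delta^{H+1/2},\qquad\Delta^{\beta+1-H}\le C\eps.
\end{equation}
Abbreviate $z_j=z_j(\bg)$ and $\bar\eta_j=\bar\eta_j(\bg)$, and write $D_j(\bg)=\eps\Delta^H(z_j+\bar\eta_j+d_j)$. By Lemma 3.2(i) and Lemma 3.1(b),
$$\eps\Delta^{H-1}\|d_j\|_6\le C(\Delta^\beta+\eps\Delta^H).$$
Under (\ref{cond}), the vectors $z_j$, $\bar\eta_j$ and $d_j$ are therefore bounded in $L^6$. The cubic form satisfies
\begin{equation}\label{lip}
|Q(z+d)-Q(z)|\le C|d|(|z|+|d|)^2.
\end{equation}
Substituting in (\ref{U}) and using H\"older's inequality, we obtain
$$U_j-\theta(t_j)X_{t_j}=\eps\Delta^{H-1}(\zeta_j+\zeta_j')+O_2(\Delta^\beta+\eps\Delta^H),$$
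where $\zeta_j=z_j(f)-Q(z_j)$ and $\zeta_j'=\bar\eta_j(f)-Q(z_j+\bar\eta_j)+Q(z_j)$. Thus, for any tuning that satisfies (\ref{cond}) and $h\le1$,
\begin{equation}\label{exp}
\check\theta(t)-\theta(t)=\eps\Delta^{H-1}\,\bar v^{\top}\hat\Gamma^{-1}\frac1N\sum_jv_j(\zeta_j+\zeta_j')+O_2(h^\beta+\eps\Delta^H).
\end{equation}

The $\zeta_j$ have the law of the sequence in Lemma 3.2, so $\|\sum v_j\zeta_j\|_2\le C\sqrt N$ by (\ref{short}). By Lemma 3.2(ii), the errors $\bar\eta_j(g_{1r}),\bar\eta_j(g_{2r}),\bar\eta_j(g_{3r})$ involve disjoint sets of the $\eta_i$. Hence $E[\zeta_j'|W]=0$. Different blocks also involve disjoint sets of the $\eta_i$. So the $\zeta_j'$ are orthogonal and $\|\sum v_j\zeta_j'\|_2\le C\sqrt N$.

The first term in (\ref{exp}) therefore has $L^2$ norm at most
$$C\eps\Delta^{H-1}N^{-1/2}=C\eps\Delta^{H-1/2}h^{-1/2}\le C\sigma h_0^{-1/2}=Ch_*^\beta.$$
Also $\eps\Delta^H\le C\sigma\le Ch_*^\beta$. Projection onto $[-2L,2L]$ does not increase the error, so (\ref{up1}) holds. Finally, (\ref{up2}) follows from $|\hat\theta(t)-\theta(t)|\le3L$ and Lemma 3.1(a). \hfill$\Box$
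\vsp
\NI{\bf Proof of Theorem 4.2:} In this proof $h=h_*$. Let $\chi$ be smooth, supported in $(-1,1)$ and equal to one near zero. Since $\max(|\cos y|,|\cos2y|)\ge\frac12$ for all $y$, we can choose $m\in\{1,2\}$ with $|\cos(\pi mt/h)|\ge\frac12$. For a small constant $\gamma>0$ put
$$\Lambda(s)=\gamma h^{\beta+1}\chi\Big(\frac{s-t}h\Big)\sin\frac{\pi ms}h,\qquad\vartheta=\Lambda'.$$
Then $|\vartheta^{(l)}|\le C\gamma h^{\beta-l}$ for $l\le k+1$. Hence $\vartheta\in\Theta_\beta(L)$ and $|\vartheta|\le1$ if $\gamma$ is small. Also $|\vartheta(t)|\ge\gamma h^\beta$. By the two-point bound (Tsybakov (2009, Chapter 2)), the minimax risk is at least $\vartheta(t)^2(1-{\rm TV}(P_0,P_\vartheta))/8$. It is therefore enough to prove that ${\rm TV}(P_0,P_\vartheta)\le C\gamma$. By (\ref{c1}) and (\ref{c2}) there are three possibilities.

(a) {\it Case I.} Apply Lemma 3.3 with $b=\lfloor n\Delta_*\rfloor$, so that $\Delta_*/2\le\Delta\le\Delta_*\le h$. If $b>1$, then $\nu=\eps\Delta_*^{H+1/2}>0$ and $b/\tau^2=\Delta/\nu^2\le\eps^{-2}\Delta^{-2H}$. At most $Ch/\Delta$ blocks meet the support of $\vartheta$, and $A_j'\le A_j\le C\gamma h^\beta\Delta$. Hence
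$${\rm TV}^2\le C\,\frac h\Delta\cdot\frac{\gamma^2h^{2\beta}\Delta^2}{\eps^2\Delta^{2H}}\le C\gamma^2\frac{h^{2\beta+1}}{\sigma^2}=C\gamma^2.$$

(b) {\it Case II with $h=1/n$.} Apply Lemma 3.3 with $b=1$. The function $\Lambda$ vanishes at every multiple of $1/n$, so $A_j'=0$ for all $j$. At most three blocks meet the support of $\vartheta$. Hence ${\rm TV}^2\le C\gamma^2h^{2\beta+2}\le C\gamma^2$.

(c) {\it Case II with $h=\nu^{2/(2\beta+3)}>1/n$.} Let $X^\vartheta$ and $X^0$ be the solutions driven by the same $Z$. Since $\Lambda(0)=0$,
$$X_s^\vartheta-X_s^0=x_0(e^{\Lambda(s)}-1)+\eps Z\big((e^{\Lambda(s)-\Lambda(\cdot)}-1)1_{[0,s]}\big).$$
By (\ref{hyp}), its $L^2$ norm is at most $C\gamma h^{\beta+1}$. If $|s-t|\ge h$, then $\Lambda(s)=0$ and the integrand is supported in an interval of length $2h$, so the norm is at most $C\gamma h^{\beta+1+H}$. Given $Z$, the two laws of $Y$ are normal with covariance matrix $\tau^2I$. Since $2H>1$,
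$${\rm TV}^2\le\tau^{-2}\sum_iE|X_{i/n}^\vartheta-X_{i/n}^0|^2\le C\gamma^2\nu^{-2}h^{2\beta+2}(h+h^{2H})\le C\gamma^2.$$
This completes the proof. \hfill$\Box$
\vsp
\NI{\bf Proof of Theorem 4.3:} The hypotheses imply (\ref{cond}) and $h\to0$, so (\ref{exp}) holds, with $\zeta_j'=0$. Its remainder is negligible after normalization, because $P(X_t\ge2\mu)\to1$ and both $h^\beta$ and $\eps\Delta^H$ are $o(\eps\Delta^{H-1/2}h^{-1/2})$. By (\ref{Xt}) and Lemma 3.1(a), $\hat\Gamma\to x_t\Gamma$ in probability. Since $t<1$, we have $t-t_0<1/n$ eventually, and so $\bar v\to v(0)$.

We use the decomposition of Gordin (1969) for the sequence of Lemma 3.2. By (\ref{short}), $u_j=\sum_{i\ge j}E[\zeta_i|{\cal F}_j]$ converges in $L^2$. The variables $m_j=\zeta_j+u_{j+1}-u_j$ are stationary ergodic martingale differences with variance $s_0^2$. Summation by parts gives
\begin{equation}\label{cob}
\Big\|\sum_{j<N}v_j(\zeta_j-m_j)\Big\|_2\le C.
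\end{equation}
The normalized partial sum process of the $m_j$ converges to $s_0$ times a Brownian motion (Billingsley (1968, Theorem 23.1)). Another summation by parts gives $N^{-1/2}\sum v_j\zeta_j\to{\cal N}(0,s_0^2\Gamma)$. The first diagonal entry of $\Gamma^{-1}$ is $(k+1)^2$, and $\hat\theta(t)=\check\theta(t)$ with probability tending to one. This proves the convergence.

Suppose that $s_0=0$. Then $m_j=0$. Take $\eps=n^{H-1}$ and $N=\lceil n^{\beta/(\beta+1)}\rceil$, for which (\ref{cond}) holds. By (\ref{exp}), (\ref{cob}) and Lemma 3.1(a), the risk is $O(n^{-2\beta/(\beta+1)})$ uniformly over $\Theta_\beta(L)$. But here $h_*^{2\beta}=n^{-2\beta/(2\beta+1)}$, which contradicts Theorem 4.2. Hence $s_0>0$. \hfill$\Box$

\section{An Exact Estimator of the Multiplier from a Continuous Record}
We return to the setting of Prakasa Rao (2026), in which the whole path of $X$ is observed. In this section $\eps>0$ is fixed and arbitrary, $x_0$ is any real number, and $\theta$ is any bounded measurable function.

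Take $\bg$ and $Q$ from Lemma 3.2 with $k=0$ and $b=b_0$, and let $f=1_{[0,1]}$. For a continuous function $y$, a dyadic point $t\in[0,1]$ and $\Delta=2^{-m}$, define
$$\Phi_m(y)(t)=\frac1{\eps^2\Delta^{2H}}\sum_{0\le j<2^mt}Q\Big(\int\bg(s/\Delta-j)\,dy_s\Big).$$
The integrals are finite sums of increments of $y$. Let $z_j$ and $\zeta_j$ be as in Section 5, with $t_j=j\Delta$. When $2^mt$ is an integer,
$$\eps Z_t-\Phi_m(\eps Z)(t)=\eps\Delta^H\sum_{j<2^mt}\zeta_j.$$
By (\ref{short}), the second moment of this difference is at most $C\eps^22^{-m(2H-1)}$. By the first part of Theorem 2.1, the average $2^{-m}\sum_{j<2^m}|z_j|^4$ has variance at most $C2^{-m\alpha/2}$, and its mean does not depend on $m$. Finally, a nonzero multiple Wiener integral has a density (Shigekawa (1980)). By these facts and the Borel--Cantelli lemma, there is an event $\Omega_0$ of probability one, defined in terms of $Z$ alone, on which:

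(i) $\Phi_m(\eps Z)(t)\to\eps Z_t$ for every dyadic $t$;

(ii) $\sup_m2^{-m}\sum_{j<2^m}|z_j|^4<\infty$;

(iii) $Z$ is not constant on any interval.

Fix a point of $\Omega_0$ and any Lipschitz function $A$. Put $\bar d_j=\int\bg(u)A'((j+u)\Delta)\,du$. Adding $A$ to $\eps Z$ replaces $z_j$ by $z_j+\eps^{-1}\Delta^{1-H}\bar d_j$. For large $m$ this perturbation has modulus at most one for all $j$. By (\ref{lip}) and the Cauchy--Schwarz inequality,
$$|\Phi_m(\eps Z+A)(t)-\Phi_m(\eps Z)(t)|\le C\Big(\Delta\sum_j|\bar d_j|^2\Big)^{1/2}\Big(\Delta\sum_j(1+|z_j|)^4\Big)^{1/2}.$$
The second factor is bounded by (ii). Since $\int\bg=0$, the first factor is at most a constant times the $L^2[0,1]$ distance between $A'$ and its averages over the dyadic intervals of length $\Delta$. This distance tends to zero.

Taking $A_t=x_0+\int_0^t\theta(s)X_s\,ds$, we conclude that $\Phi_m(X)(t)\to\eps Z_t$. Hence the statistic
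$$\hat A_t=X_t-\lim_{m\to\infty}\Phi_m(X)(t),$$
extended from the dyadic points by continuity, equals $x_0+\int_0^t\theta(s)X_s\,ds$. Define $\theta^*(t)=\hat A_t'/X_t$ wherever the derivative exists and $X_t\ne0$.

If $X$ vanished on an interval, then $Z$ would be constant there, contrary to (iii). So for continuous $\theta$ the function $\theta^*$ equals $\theta$ on a dense open set, and we extend it by continuity. For general $\theta$ and $t>0$, the variable $X_t-x_t$ is a nonzero multiple integral by (\ref{sol}), so $P(X_t=0)=0$. By Fubini's theorem, almost surely $X_t\ne0$ for almost every $t$. We have proved the following result.
\vsp
\NI{\bf Theorem 6.1:} Let $q\ge2$, $H\in(\frac12,1)$, $\eps>0$ and $x_0\in\mathbb R$, and let $\{X_t,0\le t\le1\}$ be observed. On one event of probability one, which does not depend on $\theta$, we have $\theta^*(t)=\theta(t)$ for all $t\in[0,1]$ whenever $\theta$ is continuous. If $\theta$ is only bounded and measurable, then almost surely $\theta^*=\theta$ almost everywhere. In particular, the minimax risks for estimating $\theta(t)$ and $\theta(t)x_t$ over $\Theta_\beta(L)$ are zero for every $\eps>0$.
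\vsp
\NI{\bf References:}
\begin{description}
\item Billingsley, P. (1968) {\it Convergence of Probability Measures}, Wiley, New York.

\item Chronopoulou, A., Tudor, C.A. and Viens, F.G. (2011) Self-similarity parameter estimation and reproduction property for non-Gaussian Hermite processes, {\it Commun. Stoch. Anal.}, {\bf 5}, 161-185.

\item \v{C}oupek, P. and K\v{r}\'{\i}\v{z}, P. (2025) Inference for SDEs driven by Hermite processes, arXiv:2506.16916.

\item \v{C}oupek, P., K\v{r}\'{\i}\v{z}, P. and Maslowski, B. (2025) Parameter estimation and singularity of laws on the path space for SDEs driven by Rosenblatt processes, {\it Stoch. Process. Appl.}, {\bf 179}, 104499.

\item Gloter, A. and Hoffmann, M. (2007) Estimation of the Hurst parameter from discrete noisy data, {\it Ann. Statist.}, {\bf 35}, 1947-1974.

\item Gobet, E. (2001) Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach, {\it Bernoulli}, {\bf 7}, 899-912.

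\item Gordin, M.I. (1969) The central limit theorem for stationary processes, {\it Soviet Math. Dokl.}, {\bf 10}, 1174-1176.

\item Jacod, J., Li, Y., Mykland, P.A., Podolskij, M. and Vetter, M. (2009) Microstructure noise in the continuous case: the pre-averaging approach, {\it Stoch. Process. Appl.}, {\bf 119}, 2249-2276.

\item Kutoyants, Y.A. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.

\item Loosveldt, L., Nachit, Y., Nourdin, I. and Tudor, C. (2025) Malliavin smoothness of the Rosenblatt process, arXiv:2511.10299.

\item Maejima, M. and Tudor, C.A. (2007) Wiener integrals with respect to the Hermite process and a non-central limit theorem, {\it Stoch. Anal. Appl.}, {\bf 25}, 1043-1056.

\item Major, P. (2014) {\it Multiple Wiener-It\^o Integrals}, Second Edition, Lecture Notes in Mathematics 849, Springer.

\item Mishra, M.N. and Prakasa Rao, B.L.S. (2011) Nonparametric estimation of linear multiplier for fractional diffusion processes, {\it Stoch. Anal. Appl.}, {\bf 29}, 706-712.

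\item Moldavskaya, E. (2026) Malliavin smoothness of Hermite processes of arbitrary order and their Wiener integrals, arXiv:2609.13320.

\item Prakasa Rao, B.L.S. (2024) Nonparametric estimation of linear multiplier in stochastic differential equations driven by general Gaussian processes, {\it J. Nonparametric Stat.}, {\bf 36}, 981-993.

\item Prakasa Rao, B.L.S. (2026) Nonparametric estimation of linear multiplier for processes driven by a Hermite process, arXiv:2602.16223.

\item Shigekawa, I. (1980) Derivatives of Wiener functionals and absolute continuity of induced measures, {\it J. Math. Kyoto Univ.}, {\bf 20}, 263-289.

\item Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation}, Springer, New York.

\item Tudor, C.A. (2013) {\it Analysis of Variations for Self-similar Processes}, Springer, Cham.

\item Tudor, C.A. and Viens, F.G. (2009) Variations and estimators for self-similarity parameters via Malliavin calculus, {\it Ann. Probab.}, {\bf 37}, 2093-2134.

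\item Wang, Y. (1996) Function estimation via wavelet shrinkage for long-memory data, {\it Ann. Statist.}, {\bf 24}, 466-484.
\end{description}
\end{document}
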